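\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\CTLK}{\mathrm{CTLK}}
\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\Acts}{\mathit{Acts}}
\newcommand{\Prot}{\mathtt{P}}
\newcommand{\act}[1]{\mathbf{#1}}
\newcommand{\post}{\mathit{post}}
\newcommand{\last}{\mathit{last}}
\newcommand{\en}{\mathit{en}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}

\title{A short proof of the complexity classification of\\
approximations for epistemic synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

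\begin{abstract}
Huang and van der Meyden [SYNT 2015] classified nine approximation schemes for
epistemic synthesis by the cost of model checking a knowledge formula of the
positive logic $\CTLK^+$. With observational knowledge, a fixed formula and
protocol template, and an explicitly listed environment, three schemes are
coNP-hard and six are in PTIME. The proof they outline uses different arguments
for different schemes, among them tree automata and simulations. This paper
gives a self-contained proof of the whole classification, consisting of one
reduction from satisfiability and one elimination algorithm in the style of
Pratt. It needs neither automata nor simulations.
\end{abstract}

\section{Introduction}

A \emph{knowledge-based program} \cite{FHMV} tells an agent how to act in terms
of what it knows. Since what it knows depends in turn on how the agents act,
such programs are hard to implement. Huang and van der Meyden \cite{HM}
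proposed to resolve the knowledge tests in a prescribed order, evaluating each
in a system that over-approximates the behaviours still possible. Each step of
the synthesis is then a model checking problem, whose cost depends on the
approximation used.

Their main result (Theorems 4 and 5 of \cite{HM}) classifies nine approximation
schemes. When the tests are positive formulas and only the explicitly listed
environment varies, three schemes are coNP-hard and six are in PTIME. The paper
is an extended abstract, and gives an outline of the proof. Hardness has one
argument for imperfect recall and another for perfect recall. Of the tractable
schemes, one is reduced to $\CTLK$ model checking, two are handled by emptiness
tests for tree automata, as in module checking \cite{KVW}, and three are
reduced to these by simulations.

We simplify both halves. For hardness, we build an environment in which all
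paths to any one decision state produce the same sequence of observations. An
agent that sees only the current state cannot tell these paths apart, and
neither can an agent that remembers all its observations. One reduction
therefore covers the three cases.

For tractability, we observe that each of the six schemes has a \emph{menu}: a
short list of successor sets for each state, from which strategies may choose
freely after every history, and which no strategy exceeds. For any class with a
menu, the classical elimination method \cite{Pratt,EH} decides whether a
counterexample exists. A counterexample to a positive formula asks only for
paths and points to exist, so graph reachability suffices to test its
eventualities, and a clock suffices to schedule them. This takes the place of
the translation of formulas into tree automata, the product construction, the
emptiness algorithm and the simulations. The only theorem we use without proof
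is the NP-hardness of satisfiability.

Section~\ref{sec:model} sets out the logic, and Section~\ref{sec:approx} the
approximations. Section~\ref{sec:complex} states and proves the classification.
Section~\ref{sec:related} discusses the origins of the techniques, and
Section~\ref{sec:concl} concludes.

\section{Knowledge and Time in Strategy Systems}
\label{sec:model}

The framework of this section and the next is that of \cite{HM}. An
\emph{environment} for a finite set $\Ags$ of agents is a tuple
$E=\langle S,I,\{\Acts_i\}_{i\in\Ags},\to,\{O_i\}_{i\in\Ags},\pi\rangle$.
It has a finite set $S$ of states, initial states $I\subseteq S$, a finite
action set $\Acts_i$ and an observation function $O_i$ on $S$ for each agent,
and a set $\pi(s)$ of propositions true at each state $s$. Transitions
$s\xrightarrow{\act a}t$ are labelled by joint actions
$\act a\in\Acts=\prod_i\Acts_i$, and every joint action has a transition from
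every state. Each agent has an action $\act{skip}$, and the state is unchanged
when all agents perform it. A proposition is \emph{local} to $i$ if $O_i$
determines its value; each observation of $i$ must be definable by such
propositions. For $B\subseteq\Acts$, put
\[
\post(s,B)=\{t\mid s\xrightarrow{\act a}t\text{ for some }\act a\in B\}.
\]

Write $\last(\rho)$ for the final state of $\rho\in S^+$. A \emph{strategy}
$\sigma$ assigns to each $\rho\in S^+$ a nonempty set
$\sigma(\rho)\subseteq\post(\last(\rho),\Acts)$. A \emph{$\sigma$-history} is a
sequence $s_0\ldots s_n$ with $s_0\in I$ and
$s_{j+1}\in\sigma(s_0\ldots s_j)$ for $j<n$.

A set $\Sigma$ of strategies generates a system $\I(E,\Sigma)$. Each run follows
one strategy, which is recorded in the global state, and path quantifiers range
over runs with the same past. The truth of a $\CTLK$ formula thus depends only
on the strategy and the history so far. Accordingly, a \emph{point} is a pair
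$(\sigma,\rho)$ with $\sigma\in\Sigma$ and $\rho$ a $\sigma$-history. Its state
is $\last(\rho)$, and its \emph{children} are the points $(\sigma,\rho t)$ for
$t\in\sigma(\rho)$. A \emph{path} is a sequence of points in which each is
followed by one of its children.

The logic $\CTLK^+$ is built from literals using $\land$, $\lor$, the universal
temporal operators $\op{AX}$, $\op{AF}$, $\op{AG}$, $\op A(\cdot\U\cdot)$,
$\op A(\cdot\R\cdot)$, and the knowledge operators $\op K_i$. We mostly work
with negations of its formulas. Pushing the negation inwards gives an
\emph{existential} formula, of the grammar
\[
\psi::=\ell\mid\psi\land\psi\mid\psi\lor\psi\mid\op{EX}\psi\mid
\op E(\psi\U\psi)\mid\op E(\psi\R\psi)\mid\op L_i\psi ,
\]
where $\ell$ is a literal (we include $\mathbf{true}$ and $\mathbf{false}$) and
$\op L_i=\neg\op K_i\neg$. Here $\U$ and $\R$ are dual,
$\op{EF}\psi=\op E(\mathbf{true}\U\psi)$ and
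$\op{EG}\psi=\op E(\mathbf{false}\R\psi)$. Literals are evaluated using $\pi$,
and a point satisfies
\begin{itemize}
\item $\op{EX}\alpha$ if one of its children satisfies $\alpha$;
\item $\op E(\alpha\U\beta)$ if some finite path from it has $\beta$ at its last
point and $\alpha$ at all earlier points;
\item $\op E(\alpha\R\beta)$ if some path from it has $\beta$ at every point,
and either is infinite or has $\alpha$ at its last point;
\item $\op L_i\alpha$ if $\alpha$ holds at some point, of any strategy in
$\Sigma$, whose state gives $i$ the same observation.
\end{itemize}
We write $\I(E,\Sigma),o\models\op K_i\phi$ if $\phi$ holds at every point whose
state $s$ has $O_i(s)=o$.

\section{Protocol Templates and their Approximations}
\label{sec:approx}

A \emph{protocol template} $\Prot_i$ for agent $i$ has the form
\[
\mathbf{do}\ \ \phi_1\to a_1\ []\ \ldots\ []\ \phi_k\to a_k\ \ \mathbf{od},
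\]
with an implicit further clause enabling $\act{skip}$ when all guards fail. The
guards are boolean formulas over propositions local to $i$ and \emph{template
variables} belonging to $i$ alone. Let $\Prot=\{\Prot_i\}_{i\in\Ags}$, and let
$\theta$ be a partial substitution, replacing some template variables by
formulas local to their agents. A \emph{completion} $\theta'$ of $\theta$ gives
truth values to the remaining variables. Let $\en(\Prot_i\theta',s)$ be the
nonempty set of actions whose guards then hold at $s$. It depends on $s$ only
through $O_i(s)$. Put $\en(\Prot\theta',s)=\prod_i\en(\Prot_i\theta',s)$.

Perfect or imperfect information ($pi$, $ii$) and perfect or imperfect recall
($pr$, $ir$) give four kinds of memory of a sequence $\rho=s_0\ldots s_n$:
\[
\mu_i^{pi,pr}(\rho)=\rho,\quad
\mu_i^{pi,ir}(\rho)=s_n,\quad
\mu_i^{ii,pr}(\rho)=O_i(s_0)\ldots O_i(s_n),\quad
\mu_i^{ii,ir}(\rho)=O_i(s_n).
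\]
Note that each determines $O_i(s_n)$. A strategy $\sigma$ \emph{depends on}
$\mu$ if there are functions $F_i$, whose values are subsets of $\Acts_i$, with
\[
\sigma(\rho)=\post\Bigl(\last(\rho),\prod_iF_i(\mu_i(\rho))\Bigr)
\qquad\text{for all }\rho\in S^+.
\]
It is \emph{substitution consistent} if $\sigma(\rho)\in M_{sc}(\last(\rho))$
for all $\rho$, where
\[
M_{sc}(s)=\{\post(s,\en(\Prot\theta',s))\mid
\theta'\text{ a completion of }\theta\}.
\]
Let $\Sigma^{a,b,nsc}$ consist of the strategies that depend on $\mu^{a,b}$, and
$\Sigma^{a,b,sc}$ of those that are also substitution consistent. This gives
eight approximation schemes $\I_{a,b,c}=\I(E,\Sigma^{a,b,c})$. The ninth is
$\I^\top=\I(E,\{\sigma^\top\})$, where $\sigma^\top$ allows every action with a
satisfiable guard:
\[
\sigma^\top(\rho)=\post\Bigl(\last(\rho),\prod_iA_i(\last(\rho))\Bigr),
\qquad A_i(s)=\bigcup_{\theta'}\en(\Prot_i\theta',s).
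\]

Fix the agents, $\Prot$, $\theta$, a formula $\op K_i\phi\in\CTLK^+$ and an
observation $o$. A scheme $\I$ then gives a decision problem: given an
explicitly listed environment $E$ that has the required actions, observation and
local propositions, does $\I,o\models\op K_i\phi$ hold? The \emph{environment
complexity} of the scheme is the greatest complexity of such a problem.

Two details of \cite{HM} can be read in two ways, and our proofs cover both
readings of each. First, its definition of the runs of a strategy does not
explicitly require $s_0\in I$. Dropping this requirement amounts to taking
$I=S$. Second, the $nsc$ classes as defined there, and above, ignore the
protocol. The comparison made there with $\I^\top$ suggests a \emph{confined}
reading, in which their members must also satisfy
$\sigma(\rho)\subseteq\sigma^\top(\rho)$ for all $\rho$.

\section{Complexity of the Approximations}
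\label{sec:complex}

The classification consists of the following two results.

\begin{theorem}[{\cite[Theorem 4]{HM}}]\label{thm:hard}
Environment complexity is coNP-hard for each of $\I_{ii,ir,sc}$,
$\I_{ii,pr,sc}$ and $\I_{pi,ir,sc}$, already with one agent.
\end{theorem}

\begin{theorem}[{\cite[Theorem 5]{HM}}]\label{thm:easy}
Environment complexity is in PTIME for each of $\I^\top$, $\I_{pi,pr,sc}$,
$\I_{ii,ir,nsc}$, $\I_{ii,pr,nsc}$, $\I_{pi,ir,nsc}$ and $\I_{pi,pr,nsc}$.
\end{theorem}

\subsection{The intractable cases}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take one agent, the template
$\mathbf{do}\ x\to\act t\ []\ \neg x\to\act f\ \mathbf{od}$, the empty
substitution and the observation $1$. The formula is $\op K\phi$, where
$\phi\in\CTLK^+$ is the negation of
\[
\psi=\op E\bigl((\op{EX}\chi)\U\mathit{end}\bigr),
\qquad
\chi=(\mathit{pos}\land\op{EF}\,\yes)\lor(\mathit{neg}\land\op{EF}\,\no).
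\]

Let $C_1\land\dots\land C_k$ be a CNF formula, and $Z$ the set of variables
occurring in it. The environment has states $q_1,\ldots,q_{k+1}$, states
$(\ell,j)$ for each literal $\ell$ over $Z$ and $2\le j\le k+1$, the variables
$z\in Z$ themselves, and two states $\yes$ and $\no$. The initial set is any set
containing $q_1$. The actions $\act t$ and $\act f$ both have the transitions
\[
\begin{array}{ll}
q_j\to q_{j+1}\ \text{ and }\ q_j\to(\ell,j+1)\text{ for each }\ell\in C_j
  &\quad(1\le j\le k),\\[2pt]
(\ell,j)\to(\ell,j+1) &\quad(2\le j\le k),\\[2pt]
(\ell,k+1)\to z &\quad(\ell\in\{z,\neg z\}),
\end{array}
\]
and loops at $q_{k+1}$, $\yes$ and $\no$. They differ only at variables, where
$z\xrightarrow{\act t}\yes$ and $z\xrightarrow{\act f}\no$. The action
$\act{skip}$ loops everywhere, but the template never enables it.

The agent observes $j$ at $q_j$ and $(\ell,j)$, and observes the state itself
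elsewhere. We include a proposition for each observation; in particular, $\yes$
and $\no$ hold just at the states so named. The proposition $\mathit{end}$ holds
just at $q_{k+1}$, and $\mathit{pos}$ (respectively $\mathit{neg}$) holds just at
the states $(\ell,j)$ with $\ell$ positive (respectively negative). The
construction takes polynomial time.

Let $\sigma$ belong to any of the three classes. By substitution consistency,
$\sigma$ selects exactly one of $\yes$ and $\no$ at a variable, and exactly the
common successors under $\act t$ and $\act f$ at any other state. All
$\sigma$-histories from $q_1$ to a variable $z$ have the same last state and the
same observation sequence $1,2,\ldots,k+1,z$. So each of the three memories is
constant on them, and $\sigma$ makes the same selection after all of them. Let
$g_\sigma$ be the assignment that makes $z$ true iff this selection is $\yes$.
Every assignment $g$ arises in this way in all three classes: perform $\act f$
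on observing a variable false under $g$, and $\act t$ otherwise.

Now $\chi$ fails at all points with state $q_j$, and holds at the point
$(\sigma,q_1\ldots q_j(\ell,j+1))$ iff $g_\sigma\models\ell$. Hence, for
$j\le k$, the point $(\sigma,q_1\ldots q_j)$ satisfies $\op{EX}\chi$ iff
$g_\sigma\models C_j$. The only route from $q_1$ to $\mathit{end}$ is
$q_1\ldots q_{k+1}$, so $(\sigma,q_1)$ satisfies $\psi$ iff $g_\sigma$ satisfies
every clause. The points $(\sigma,q_1)$ are the only ones with observation $1$.
Thus, in each of the three systems, $\op K\phi$ holds at observation $1$ iff
$C_1\land\dots\land C_k$ is unsatisfiable.
\end{proof}

\subsection{The tractable cases}

A \emph{menu} for a set $\Sigma$ of strategies assigns to each state $s$ a
nonempty family $M(s)$ of nonempty subsets of $\post(s,\Acts)$, such that
\begin{itemize}
\item[(M1)] if $\sigma(\rho)\in M(\last(\rho))$ for all $\rho\in S^+$, then
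$\sigma\in\Sigma$;
\item[(M2)] if $\sigma\in\Sigma$, then each $\sigma(\rho)$ is a subset of some
member of $M(\last(\rho))$.
\end{itemize}

\begin{lemma}\label{lem:menu}
For fixed $\Prot$ and $\theta$, each of the six classes in
Theorem~\ref{thm:easy} has a menu computable from $E$ in polynomial time.
\end{lemma}

\begin{proof}
For $\Sigma^{pi,pr,sc}$ take $M_{sc}$; the number of completions is constant.
Condition (M2) holds by definition. For (M1), choose for each $\rho$ a completion
$\theta_\rho$ that yields $\sigma(\rho)$. The functions
$F_i(\rho)=\en(\Prot_i\theta_\rho,\last(\rho))$ show that $\sigma$ depends on
$\mu^{pi,pr}$.

For $\{\sigma^\top\}$ and the confined $nsc$ classes take
$M(s)=\{\post(s,\prod_iA_i(s))\}$. Again (M2) holds by definition. Condition (M1)
concerns only $\sigma^\top$, which depends on all four memories because $O_i(s)$
determines $A_i(s)$. For the unconfined $nsc$ classes, replace $A_i(s)$ by
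$\Acts_i$.
\end{proof}

The members of a menu cannot in general be merged into one set, which would
reduce the problem to ordinary model checking.

\begin{example}\label{ex:merge}
As in \cite[Example 3]{HM}, let the template choose exactly one of two actions,
leading from the initial state $s_0$ to $s_1$ and $s_2$ respectively. Suppose that
the agent observes the state, and that $p$ holds only at $s_1$. Then
$\op K(\op{AX}p\lor\op{AX}\neg p)$ holds at $s_0$ in $\I_{pi,pr,sc}$, whose menu
there is $\{\{s_1\},\{s_2\}\}$. It fails in $\I^\top$, whose menu there is
$\{\{s_1,s_2\}\}$. \qed
\end{example}

Fix a class $\Sigma$ with a menu $M$, and an existential formula $\psi$. Call a
state \emph{reachable} if it ends a sequence $s_0\ldots s_n$ with $s_0\in I$ and
each $s_{j+1}\in\bigcup M(s_j)$. Let $\Cl$ consist of the subformulas of $\psi$,
together with $\op{EX}\gamma$ for each subformula $\gamma$ of the form
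$\op E(\alpha\U\beta)$ or $\op E(\alpha\R\beta)$. A \emph{label} is a pair
$v=(s,\Gamma)$, with $s$ reachable and $\Gamma\subseteq\Cl$, that obeys the
following rules, in which $\gamma\in v$ means $\gamma\in\Gamma$:
\begin{itemize}
\item each literal in $v$ is true at $s$;
\item if $\alpha\land\beta\in v$ then $\alpha,\beta\in v$, and if
$\alpha\lor\beta\in v$ then $\alpha\in v$ or $\beta\in v$;
\item if $\gamma=\op E(\alpha\U\beta)\in v$, then $\beta\in v$ or both
$\alpha,\op{EX}\gamma\in v$;
\item if $\gamma=\op E(\alpha\R\beta)\in v$, then $\beta\in v$, and
$\alpha\in v$ or $\op{EX}\gamma\in v$.
\end{itemize}
A \emph{move} $m$ from $v=(s,\Gamma)$ gives, for each $\op{EX}\alpha\in v$, a
label $m(\alpha)$ containing $\alpha$. The states of these labels must all lie in
one member of $M(s)$, and any two of these labels with the same state must be
equal.

Let $V$ be a set of labels. A move is \emph{into $V$} if all its values lie in
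$V$. Write $v\to_\gamma w$ if $m(\gamma)=w$ for some move $m$ from $v$ into $V$.
We call $V$ \emph{stable} if each $v\in V$ passes three tests:
\begin{itemize}
\item[(S1)] there is a move from $v$ into $V$;
\item[(S2)] if $\gamma=\op E(\alpha\U\beta)\in v$, then zero or more
$\to_\gamma$ steps lead from $v$ to a label containing $\beta$;
\item[(S3)] if $\op L_i\alpha\in v$, then $\alpha$ belongs to a label in $V$
whose state gives $i$ the same observation as that of $v$.
\end{itemize}
The next two lemmas show that stable sets describe exactly what can be true at a
point. The first uses only (M2), and the second only (M1).

\begin{lemma}\label{lem:complete}
For a point $P$ of $\I(E,\Sigma)$, let $\lab(P)$ consist of its state and the set
of formulas of $\Cl$ that it satisfies. The pairs $\lab(P)$ form a stable set of
labels.
\end{lemma}

\begin{proof}
The state of $P$ is reachable by (M2). The rules for labels, and (S3), are
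immediate from the semantics. For each $\op{EX}\alpha\in\lab(P)$ choose any child
$P_\alpha$ satisfying $\alpha$. Then $\alpha\mapsto\lab(P_\alpha)$ is a move, by
(M2) and because children of $P$ with the same state are equal. This gives (S1).
For (S2), take a path $P=P_0,\ldots,P_n$ witnessing
$\gamma=\op E(\alpha\U\beta)$. All its points satisfy $\gamma$, so at $P_j$ we may
choose the child $P_{j+1}$ for $\op{EX}\gamma$. Hence
$\lab(P_0)\to_\gamma\cdots\to_\gamma\lab(P_n)$, and $\beta\in\lab(P_n)$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $V$ is stable and $(s,\Gamma)\in V$, then some point of $\I(E,\Sigma)$ with
state $s$ satisfies every formula in $\Gamma$.
\end{lemma}

\begin{proof}
For an until formula $\gamma\in v\in V$, let $d_\gamma(v)$ be the least number of
steps in (S2), so that $d_\gamma(v)<|V|$. Cut the natural numbers into
consecutive blocks of length $|V|$, and assign the blocks cyclically to the until
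formulas of $\Cl$, if there are any. For each $v\in V$ and each $n$, choose a move
$m_{v,n}$ from $v$ into $V$ as follows. If the block of $n$ is assigned to a
formula $\gamma\in v$ with $d_\gamma(v)>0$, choose it so that
\begin{equation}\label{eq:progress}
d_\gamma(m_{v,n}(\gamma))=d_\gamma(v)-1.
\end{equation}
Otherwise take any move provided by (S1).

For each $u\in V$ we build a strategy $\sigma_u$, and label some of its points.
Take a sequence $\rho_u$ witnessing that the state of $u$ is reachable. At each
proper prefix of $\rho_u$, let $\sigma_u$ select a member of the menu containing
the next state. Give $\rho_u$ the label $u$. Whenever a sequence $\rho$ of length
$n$ has received a label $v$, let $\sigma_u(\rho)$ be a member of
$M(\last(\rho))$ containing the states of all values of $m_{v,n}$, and for each
such value $(t,\Delta)$ give $\rho t$ the label $(t,\Delta)$. By the definition of
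a move, no sequence receives two different labels. On all remaining sequences,
select from the menu arbitrarily. Then $\sigma_u\in\Sigma$ by (M1), and each
labelled $\rho$ gives a point $(\sigma_u,\rho)$.

It suffices to show that if $\gamma$ belongs to the label of $\rho$ in the
construction for $u$, then $(\sigma_u,\rho)$ satisfies $\gamma$. We use induction
on $\gamma$, for all $u$ at once. Literals, $\land$ and $\lor$ follow from the
rules for labels. For $\op{EX}\alpha$, some child has $\alpha$ in its label. For
$\op L_i\alpha$, test (S3) supplies a label $w\in V$ containing $\alpha$, and
$(\sigma_w,\rho_w)$ is the required point.

Let $\gamma$ be $\op E(\alpha\U\beta)$ or $\op E(\alpha\R\beta)$. Form a path from
$(\sigma_u,\rho)$ as follows: while the current label $v$, at length $n$, contains
$\op{EX}\gamma$, pass to the child labelled $m_{v,n}(\gamma)$. Every label on this
path contains $\gamma$.

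In the release case, every label on the path contains $\beta$, and if the path
stops then its last label contains $\alpha$. By induction, the path witnesses
$\gamma$.

In the until case, suppose that no label on the path contains $\beta$. Then the
path is infinite, and $d_\gamma$ is positive along it. It therefore crosses a
whole block assigned to $\gamma$, in which \eqref{eq:progress} lowers $d_\gamma$
in $|V|$ consecutive steps. This contradicts $d_\gamma<|V|$. So there is a first
label containing $\beta$, and all earlier labels contain $\alpha$. By induction,
this part of the path witnesses $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Let $\psi$ be the existential form of $\neg\phi$, and compute a menu by
Lemma~\ref{lem:menu}. Start with the set of all labels, and repeatedly delete a
label that fails one of (S1)--(S3) with respect to the current set. The final set
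$V^*$ is stable. A label that passes the tests for one set passes them for every
larger set, so no member of a stable set is ever deleted. By
Lemmas~\ref{lem:complete} and~\ref{lem:sound},
\begin{equation}\label{eq:answer}
\I(E,\Sigma),o\models\op K_i\phi
\quad\text{iff}\quad
\text{no $(s,\Gamma)\in V^*$ has $O_i(s)=o$ and $\psi\in\Gamma$.}
\end{equation}
There are at most $N=|S|\,2^{|\Cl|}$ labels, hence at most $N$ deletions, and at
most $N^{|\Cl|}$ candidate moves from each label. Once the moves are listed, (S1)
and (S3) are searches through a list, and (S2) is graph reachability. Since $|\Cl|$
is constant, the running time is polynomial.
\end{proof}

The right side of \eqref{eq:answer} depends on $\Sigma$ only through its menu. So
the four $nsc$ schemes satisfy the same formulas $\op K_i\phi\in\CTLK^+$ at every
observation, and under the confined reading they also agree with $\I^\top$.
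Equivalences of this kind are intermediate steps in \cite{HM}, obtained by
simulation; here they follow from the algorithm.

Listing all moves keeps the proof short, but makes the degree of the polynomial
depend on $\phi$. This can be avoided. A move from $v$ into $V$ that uses
$D\in M(s)$ exists iff one can select at most one label of $V$ at each state of
$D$ so that, together, they contain every $\alpha$ with $\op{EX}\alpha\in v$.
Prescribing $m(\gamma)$ fixes the selection at one state. Both questions are
decided by scanning $D$ while recording the attainable unions, which are subsets
of $\Cl$. The total time is then $2^{O(|\phi|)}$ times a fixed polynomial in the
sizes of $E$ and $M$.

\section{Related Work}
\label{sec:related}

The approximation schemes and both theorems are due to Huang and van der Meyden
\cite{HM}. Their outline identifies two ways of forcing a strategy to make
consistent choices: meeting the same state again, and following indistinguishable
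branches. Our reduction arranges for both to happen at once. Encoding truth
assignments as strategies is a familiar device, used for instance by Schobbens
\cite{Schobbens} and, with agents that observe the time, in \cite{ESL}.

The closest antecedent of the upper bound is module checking, where Kupferman,
Vardi and Wolper \cite{KVW} use tree automata to obtain polynomial time for a
fixed CTL formula. Bozzelli and Murano \cite{BM} carry the automata approach over
to alternating-time logics. A module always admits the behaviour that keeps every
successor, so for universal formulas module checking reduces to model checking.
Example~\ref{ex:merge} shows that this shortcut is unavailable for
$\I_{pi,pr,sc}$. Basu, Roop and Sinha \cite{BRS} give a tableau method for CTL
module checking, so avoiding automata in problems of this kind is not in itself
new.

Deleting sets of formulas whose demands cannot be met is the method of Pratt
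\cite{Pratt}, developed for CTL satisfiability by Emerson and Halpern \cite{EH}.
Pairing such sets with the states of a model goes back to Lichtenstein and Pnueli
\cite{LP}. Test (S3) is the usual modal witness condition, and serving
eventualities in rotation is also standard. A model built for satisfiability may
have a fresh child for each demand, whereas a strategy has only one child for each
successor state; this is the reason for the equality condition on moves. Our
contribution is the single reduction, and the observation that (M1) and (M2) let
one elementary elimination argument settle all six tractable schemes, nested
knowledge operators included.

\section{Conclusion}
\label{sec:concl}

We have proved the classification of \cite{HM} with one reduction and one
algorithm. The proof also accounts for the position of the boundary. In the
tractable schemes, a counterexample can be assembled from choices made
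independently after different histories. In the hard schemes, a strategy must
choose between incompatible successors and repeat that choice on other branches,
which is enough to encode a truth assignment.

The upper bound applies to any further scheme with a menu computable in polynomial
time. It concerns explicitly listed environments, and leaves open the question
raised in \cite{HM} of a practical symbolic procedure for $\I_{pi,pr,sc}$.

\end{document}
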